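# Real and Complex Eigenvalues of a Weakly Disordered Lattice with a Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hatano–Nelson Hamiltonian, that is, the Anderson model with a constant imaginary vector potential $h$, is studied on the torus $(\mathbb Z/L\mathbb Z)^d$, $d\ge2$. The site potentials are independent Gaussians of strength $\lambda\to0$, and $L$ lies between the mean free path $\lambda^{-2}$ and an arbitrary fixed power of it. Let $D$ be the Drude diffusion constant and $\Delta$ the level spacing, and let $2\pi D|h|^2/\Delta$ have a finite limit $a^2$. We prove that the eigenvalues converge, on the scale $\Delta$, to the point process of weakly asymmetric real Gaussian matrices. This holds at every fixed energy inside the band except the band centre and the van Hove energies. In particular, a fraction $\int_0^1e^{-a^2t^2}dt$ of the eigenvalues stays real. In this regime the result establishes the law that Efetov derived from a supersymmetric $\sigma$-model.

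## I. Introduction

The levels of a small disordered metal are expected to follow random matrix theory, although its Hamiltonian is sparse and is random only on the diagonal. A non-Hermitian version of this expectation arose from the work of Hatano and Nelson [1] on pinned flux lines. In their model a particle hops more readily in one direction than in the opposite one. In one dimension the complex eigenvalues lie on curves, as was proved by Goldsheid and Khoruzhenko [2].

For a diffusive sample Efetov [3] predicted a different picture. He reduced the model to a zero-dimensional $\sigma$-model of the kind found by Fyodorov, Khoruzhenko and Sommers [4] for weakly non-Hermitian matrices. For real Hamiltonians he obtained a density of eigenvalues with a $\delta$-function on the real axis. Real and complex eigenvalues should therefore coexist at the same energy, in proportions fixed by the diffusion constant.

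The random matrix side of this correspondence is well understood. Forrester and Nagao [5] solved the Gaussian ensemble of partly symmetric real matrices, and Byun, Kang, Lee and Lee [6] analysed its real eigenvalues. For complex mean-field matrices, universality at weak non-Hermiticity was proved in Refs. [7,8]. These ensembles have no spatial structure.

On the lattice side, the progress concerns $h=0$. Quantum diffusion beyond the kinetic scale was derived by Erdős, Salmhofer and Yau [9] and by Black, Drogin and Hernández [10]. Recently Yang and Yin [11] proved a local law, delocalization and GOE statistics for $d\ge3$ and $L^{-1/2+\varepsilon}\le\lambda\le L^{-\varepsilon}$. To our knowledge, Efetov's law has not been proved for the Hatano–Nelson Hamiltonian itself.

The goal of this article is to prove it for weak Gaussian disorder, in all dimensions $d\ge2$, for samples of polynomial size and finite $a$. The main obstacle is that the non-Hermitian part of the Hamiltonian is the current operator, which is not random. One must show that its matrix elements between neighbouring eigenstates become independent Gaussians, and compute their variance. Three observations make this possible.

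1. When the disorder is switched on as a Brownian motion, the Kubo form of the currents obeys a closed Riccati equation. This carries the Drude constant down to the Thouless energy.
2. The fourth moments of the eigenfunctions obey Wick's rule with polynomial accuracy. A small part of the potential can therefore be replaced by a GOE matrix.
3. After this replacement, the law of neighbouring eigenvectors is almost invariant under rotations. A random rotation makes the current Gaussian.

Several tools are borrowed. The flow along characteristics was developed for random matrices in Refs. [12–14], and a Brownian flow of the potential is also used in Ref. [11]. The use of the $\ell^4$ norm of the resolvent comes from Ref. [10]. Inserting a small mean-field component with the help of quantum ergodicity follows Ref. [15]. We prove the local law in the form that we need, which includes $d=2$.

The article is organized as follows. Section II introduces the model and states the results. Section III treats the flow of the resolvent. In Section IV the current and the fourth moments are controlled near the level spacing. Section V derives the eigenvalue statistics, and Section VI contains a discussion. Two auxiliary lemmas are proved in the Appendix.

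## II. The model and the results

Let $d\ge2$, $N=L^d$ and $h\in\mathbb R^d$. On the torus $(\mathbb Z/L\mathbb Z)^d$ consider

$$
(H^h\phi)(x)=-\sum_{j=1}^d\big(e^{h_j}\phi(x-\hat\jmath)+e^{-h_j}\phi(x+\hat\jmath)\big)+\lambda V_x\phi(x),\tag{2.1}
$$

where the $V_x$ are independent standard Gaussians. All limits are taken with

$$
\lambda\to0,\qquad \lambda^{-2}\le L\le\lambda^{-\kappa},\tag{2.2}
$$

where $\kappa\ge2$ is arbitrary and fixed.

The free Hamiltonian $H_0$ has symbol $\mathsf E(k)=-2\sum_j\cos k_j$. An energy $E\in(-2d,2d)$ is called *regular* if $E\notin\{0\}\cup(2d+4\mathbb Z)$. Let $\rho(E)$ be the density of states per site of the infinite free lattice. Let $v^2(E)$ be the average of $(2\sin k_1)^2$ with the weight $\delta(\mathsf E(k)-E)$. The level spacing, the Drude diffusion constant and Efetov's parameter are

$$
\Delta=\frac1{N\rho},\qquad D=\frac{v^2}{2\pi\rho\lambda^2},\qquad a_N^2=\frac{2\pi D|h|^2}{\Delta}=\frac{N|h|^2v^2}{\lambda^2}.\tag{2.3}
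$$

Let $W$ be an $N\times N$ GOE matrix with $\mathbb EW_{ij}^2=(1+\delta_{ij})/N$. Let $A$ be real antisymmetric, with independent standard Gaussians above the diagonal. For $a\ge0$ put $\alpha=a/(\sqrt2\,\pi)$. We denote by $\mathcal P_a$ the limit of the eigenvalue process of $(N/\pi)W+\alpha A$; its existence also follows from Lemma 10. The process $\mathcal P_0$ is the GOE bulk process $\mathrm{Sine}_1$ with unit density.

Forrester and Nagao [5] wrote the correlation functions of the real eigenvalues of this ensemble, and of those in the upper half-plane, as Pfaffians built from Hermite polynomials. They computed the limits, which are locally uniform, as is the underlying Hermite asymptotics. The limits are locally bounded and invariant under real translations, and the connected two-point function of the real points vanishes at infinity. The intensity of $\mathcal P_a$ at $x+iy$ is $dx\,p_a(dy)$, where

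$$
p_a(dy)=\delta_0(dy)\int_0^1e^{-a^2t^2}dt+\pi\,\mathrm{erfc}\Big(\frac{\pi|y|}a\Big)\Big[\int_0^1t\sinh(2\pi|y|t)e^{-a^2t^2}dt\Big]dy\tag{2.4}
$$

is a probability measure. This is Efetov's formula in units of $\Delta$.

Let $\epsilon_1,\dots,\epsilon_N$ be the eigenvalues of $H^h$.

**Theorem 1.** *Assume (2.2). Let $E$ be regular and let $a_N\to a<\infty$. Then the point process $\sum_k\delta_{(\epsilon_k-E)/\Delta}$ converges in distribution to $\mathcal P_a$, in the vague topology on $\mathbb C$. Jointly, its restriction to the real axis converges to that of $\mathcal P_a$.*

**Theorem 2.** *Assume (2.2) and $N|h|^2/\lambda^2\to\mathfrak h<\infty$. Put $a(E)^2=\mathfrak h\,v^2(E)$. For every bounded continuous $f$,*

$$
\frac1N\,\mathbb E\sum_kf(\operatorname{Re}\epsilon_k,N\operatorname{Im}\epsilon_k)\to\int\rho(E)\,dE\int f\big(E,y/\rho(E)\big)\,p_{a(E)}(dy).
$$

*Moreover, in probability,*

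$$
\frac1N\#\{k:\epsilon_k\in\mathbb R\}\to\int\rho(E)\int_0^1e^{-a(E)^2t^2}dt\,dE .
$$

We fix a regular $E$ and write

$$
H^h=H_0+\lambda V+B+B'.
$$

The current term $B$ is real antisymmetric, with symbol $2i\sum_j\sinh h_j\sin k_j$. The matrix $B'$ is symmetric. Since $|h|\lesssim\lambda N^{-1/2}$, we have $\|B'\|\lesssim\lambda^2/N$. The Thouless energy is $E_c=(\lambda L)^{-2}$. It satisfies $E_c\le\lambda^2$ and $NE_c\ge\lambda^{-2}$.

**Conventions.** The symbol $\|\cdot\|_p$ denotes the $\ell^p$ norm of a vector or the Schatten norm of a matrix, and $\|\cdot\|$ is the Euclidean or operator norm. Entrywise products are written $\circ$. Functions on the torus are identified with diagonal matrices.

An event has *overwhelming probability* (o.p.) if it fails with probability smaller than every negative power of $N$. We write $X\prec Y$ if $|X|\le N^\varepsilon Y$ with o.p. for every $\varepsilon>0$. Uniformity in continuous parameters is obtained from polynomially fine nets. All expectations below involve polynomially bounded quantities, so the complements of o.p. events can be ignored in them.

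We use the matrix martingale inequality [16] in the following form. Let $b_v$ be independent Brownian motions and $Z_v$ adapted matrices of polynomial size. If $\|\sum_vZ_vZ_v^*\|+\|\sum_vZ_v^*Z_v\|\le f(t)$ with $f$ deterministic, then

$$
\sup_{s\le t}\Big\|\int_0^s\sum_vZ_v\,db_v\Big\|\prec\Big(\int_0^tf\Big)^{1/2}.\tag{2.5}
$$

## III. Flow of the resolvent

### A. Characteristics

For a small constant $c_1$ let $\mathcal D=\{|\operatorname{Re}\zeta-E|\le c_1,\ c_1\lambda^2\le\operatorname{Im}\zeta\le11\}$. Put $M=(H_0-\zeta)^{-1}$, $m=M_{xx}$ and $\mu=\operatorname{Im}m$. For a momentum $q\in[-\pi,\pi]^d$ let $D_q=\min(\lambda^2,|q|^2/\lambda^2)$. The following lemma is proved in Appendix A.

**Lemma 1.**

(a) *On $\mathcal D$ one has $\mu\asymp1$, $\lambda^2|m'|\lesssim\lambda^c$ and $|M_{xy}|\lesssim(1+|x-y|)^{-c}+\lambda^c$. As $\zeta\to E$, $m$ tends to a number $m_*$ with $\operatorname{Im}m_*=\pi\rho$.*

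(b) *If $\operatorname{Im}\zeta\lesssim\lambda^2$, then $N^{-1}\sum_k|M(k+q)-M(k)|^2\gtrsim\lambda^{-4}D_q$.*

(c) *If $\zeta\to E$ and $\operatorname{Im}\zeta\sim\pi\rho\lambda^2$, then $\operatorname{Tr}(\operatorname{Im}M\,B\operatorname{Im}M\,B^T)=(1+o(1))\,a_N^2/2$.*

Set $r_0=\lambda^{-1/(2d)}$. Fix $c_0\in(0,1/4)$ such that $|M_{xy}|\lesssim\lambda^{c_0}$ for $|x-y|>r_0$.

Let $H_t=H_0+\operatorname{diag}(b_x(t))$ for $0\le t\le\lambda^2$, so that $H_{\lambda^2}$ has the law of $H_0+\lambda V$. For $\zeta\in\mathcal D$ define

$$
z_t=\zeta-tm,\qquad\eta=\eta_t=\operatorname{Im}z_t,\qquad G=(H_t-z_t)^{-1},\qquad\delta=\operatorname{diag}(G_{xx}-m).
$$

We consider only times with $N\eta\ge N^{\varepsilon_0}$, where $\varepsilon_0>0$ is arbitrary and fixed. The matrix $G$ is symmetric and equals $M$ at $t=0$. Writing $g_v=Ge_v$, Itô's formula gives

$$
dG=-\sum_vg_vg_v^T\,db_v+G\delta G\,dt.\tag{3.1}
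$$

We also put

$$
\omega=\min(\eta,\lambda^2),\qquad\psi=(N\omega)^{-1/2}+\lambda^{c_0},\qquad T=G\circ\bar G,\qquad T^+=G\circ G.
$$

As long as $\delta$ is bounded, the Ward identity $\|g_v\|^2=\operatorname{Im}G_{vv}/\eta$ and interpolation give

$$
\|g_v\|^2\lesssim\omega^{-1},\qquad\|G\|_{2\to4}\lesssim\omega^{-3/4}.\tag{3.2}
$$

### B. The Kubo form

For a real antisymmetric $Y$ let $K=GYG$, $k_v=Ke_v$, and

$$
Q(Y)=\eta^2\|K\|_2^2=\operatorname{Tr}(\operatorname{Im}G\,Y\operatorname{Im}G\,Y^T).
$$

The matrix $K$ is antisymmetric, so the Itô correction $G\operatorname{diag}(K)G$ vanishes and

$$
dK=\sum_v(g_vk_v^T-k_vg_v^T)\,db_v+(G\delta K+K\delta G)\,dt.
$$

For a real function $f$ and $Y=[H_0,f]$ one has $K=[f,G]$, and hence

$$
Q([H_0,f])=2\eta^2\Big(\sum_x\|g_x\|^2f_x^2-\langle f,Tf\rangle\Big).\tag{3.3}
$$

We regard $Q$ as a positive matrix in the coordinates $Y=[H_0,f]+f_*B$, where $f$ has mean zero and $f_*\in\mathbb R$. Let $\Pi$ be the projection on mean-zero functions. The number $g_v^*k_v=-(G^*YG)_{vv}/(2i\eta)$ is real, and $Q([H_0,e_v],Y)=-2\eta^2g_v^*k_v$. Also

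$$
\|g_vk_v^T-k_vg_v^T\|_2^2=2\|g_v\|^2\|k_v\|^2-2|g_v^*k_v|^2 .
$$

By the Ward identity, the first term on the right cancels the derivative of $\eta^2$ up to an error proportional to $\delta$. We obtain the Riccati equation

$$
dQ=-\frac{Q\Pi Q}{2\eta^2}\,dt+O\Big(\frac{\|\delta\|}\eta\Big)Q\,dt+\sum_vZ_v\,db_v,\tag{3.4}
$$

$$
Z_v(Y,Y')=2\eta^2\operatorname{Re}\big(g_v^T\bar Kk'_v+g_v^T\bar K'k_v\big).
$$

The error is meant in the sense of quadratic forms. Without its last two terms, (3.4) has the solution

$$
\bar Q^{-1}=Q_0^{-1}+\frac1{2\mu}\Big(\frac1\eta-\frac1{\eta_0}\Big)\Pi.\tag{3.5}
$$

Suppose $\operatorname{Im}\zeta\lesssim\lambda^2$. By translation invariance, $\bar Q$ is diagonal in the Fourier modes of $f$ and in $f_*$. By Lemma 1(b),

$$
\min(\eta,D_q)\lesssim\bar Q(q)\lesssim\eta,\qquad\bar Q(B)=Q_0(B).\tag{3.6}
$$

**Lemma 2.** *Let $\operatorname{Im}\zeta\lesssim\lambda^2$ and let $\varepsilon$ be small. Stop the flow when $\max|G_{xy}-M_{xy}|$ reaches $N^{3\varepsilon}\psi$. Until then, with o.p., $Q=(1+O(\psi^{1/2}))\bar Q$ on the subspace $f_*=0$.*

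*The same holds on the whole space if $0<\|B\|_2^2\lesssim\lambda^2Q_0(B)$ and the flow is also stopped when*

$$
\eta^2\|GBG\|^2+\eta\max_v\|GBGe_v\|^2\ge\psi^2Q_0(B).\tag{3.7}
$$

*Proof.* Stop also when $\frac12\bar Q\le Q\le2\bar Q$ fails. We claim that

$$
\sum_v\sup_{Q(Y')=1}|Z_v(Y,Y')|^2\lesssim N^{6\varepsilon}\psi^2Q(Y)/\eta.\tag{3.8}
$$

Split each vector into a fast part, made of the modes $|q|^2>\lambda^2\eta$, and a slow part, made of the other modes and of $f_*B$. Let $Q(Y')=1$. By (3.6) and the Cauchy–Schwarz inequality,

$$
\|f'_{\rm fast}\|_2^2\lesssim\frac1\eta,\qquad\|f'_{\rm slow}\|_\infty^2\lesssim\frac1N\sum_{0<|q|\lesssim\lambda^2}\frac{\lambda^2}{|q|^2}\lesssim\lambda^2\log N .
$$

The last step uses $d\ge2$.

*Slow part of $Y'$.* Since $g_v^T\bar Kg_v=0$, we may change $k_v'$ by a multiple of $g_v$. For $[H_0,f']$ we may thus replace it by $f'g_v$. The bound on $\|f'_{\rm slow}\|_\infty$ and the stopping rule (3.7) then give $\|K'\|\lesssim\psi/\eta$ and $\|k'_v\|^2\lesssim\psi^2/\eta$. Since $\sum_v\|K^*g_v\|^2\le\|K\|_2^2/\eta^2$, the contribution to (3.8) is $O(\psi^2Q(Y)/\eta)$.

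*Fast part of $Y'$.* Here $Z_v(Y,Y')$ is $2\eta^2$ times the real part of

$$
\sum_xf'_x\big[G_{xv}(G\bar K)_{vx}+G_{xv}(\bar GK)_{xv}-\eta^{-1}\operatorname{Im}G_{xv}\,K_{xv}\big].
$$

Its contribution is therefore at most

$$
C\eta^3\sum_{x,v}|G_{xv}|^2\big(|(\bar GK)_{xv}|^2+\eta^{-2}|K_{xv}|^2\big).
$$

For $|x-v|>r_0$ we have $|G_{xv}|\lesssim N^{3\varepsilon}\psi$, which gives the right side of (3.8). For $|x-v|\le r_0$ we use $|G_{xv}|\lesssim1$, $|(\bar GK)_{xv}|^2\lesssim\|k_v\|^2/\eta$, and

$$
\sum_x|K_{x,x+y}|^2\lesssim\lambda^2Q(Y)/\eta^2\quad\text{for each }y .
$$

For the fast part of $Y$, the last sum is $O(\|f_{\rm fast}\|_2^2)$, which suffices. The slow part is a nearest-neighbour matrix with $\|Y_{\rm slow}\|_2^2\lesssim\lambda^2Q(Y)$, and Schur's test with (3.2) bounds the sum by $C\|Y_{\rm slow}\|_2^2/\eta^2$. The near terms thus contribute $O(r_0^d\lambda^2Q(Y)/\eta)$. This proves (3.8).

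With $\tilde Z_v=Q^{-1/2}Z_vQ^{-1/2}$, (3.8) says that $\|\sum_v\tilde Z_v^2\|\lesssim N^{6\varepsilon}\psi^2/\eta$. Itô's formula gives

$$
d(Q^{-1}-\bar Q^{-1})=Q^{-1/2}\Big[\Big(O(\|\delta\|/\eta)+\sum_v\tilde Z_v^2\Big)dt-\sum_v\tilde Z_v\,db_v\Big]Q^{-1/2}.
$$

Conjugate by $\bar Q_t^{1/2}$, and use $\bar Q_t\le\bar Q_s$ for $s\le t$ together with (2.5). The result is $\|\bar Q_t^{1/2}Q_t^{-1}\bar Q_t^{1/2}-1\|\prec N^{3\varepsilon}\psi$. In particular the additional stopping does not occur. ∎

### C. The local law

**Proposition 3.** *Uniformly in $\zeta\in\mathcal D$ and $t$,*

$$
\max_{x,y}|G_{xy}-M_{xy}|\prec\psi,\qquad\max_x\|g_x\|_4^4\prec\psi^2/\omega.
$$

*If $\operatorname{Im}\zeta\lesssim\lambda^2$, then with o.p.*

$$
\|\Pi T\Pi\|+\|T^+\|\lesssim\beta/\eta,\qquad\beta=\eta/E_c+\psi^{1/3}.\tag{3.9}
$$

*Proof.* Stop when $\max|G_{xy}-M_{xy}|$ reaches $N^{3\varepsilon}\psi$ or $\max\|g_x\|_4^4$ reaches $N^{2\varepsilon}\psi^2/\omega$. Initially $\|g_x\|_4^4\lesssim r_0^d+\lambda^{2c_0-2}\lesssim\psi^2/\omega$. We first show that, until the stopping time,

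$$
\|T-\Theta\|\lesssim\frac{\psi^{1/3}}\omega,\qquad|\hat\Theta(q)|\lesssim\frac1{\omega+D_q},\qquad\|T^+\|\lesssim\lambda^{-2}+\frac{\psi^{1/3}}\omega,\tag{3.10}
$$

for some convolution operator $\Theta$. If $\operatorname{Im}\zeta\ge C\lambda^2$ with $C$ large, then $\omega=\lambda^2$ throughout, and Schur's test gives (3.10) with $\Theta=0$. In the next two steps we assume $\operatorname{Im}\zeta\lesssim\lambda^2$.

*The matrix $T$.* By (3.3) and Lemma 2 we may take $\hat\Theta(0)=\mu/\eta$ and, for $q\ne0$,

$$
\hat\Theta(q)=\frac\mu\eta-\frac{\bar Q(q)}{2\eta^2}=\frac{\mu\bar Q(q)}\eta\Big(\frac1{Q_0(q)}-\frac1{2\mu\eta_0}\Big).
$$

The first expression is $O(1/\eta)$ and the second is $O(1/D_q)$.

*The matrix $T^+$.* By (3.1),

$$
dT^+=(T^+)^2dt+2(G\delta G)\circ G\,dt-2\sum_v\operatorname{diag}(g_v)\,G\operatorname{diag}(g_v)\,db_v .
$$

The second coefficient has norm $O(\|\delta\|/\omega^2)$ by Schur's test. For the noise,

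$$
\sum_v\|\operatorname{diag}(g_v)G\operatorname{diag}(g_v)f\|^2\le\max_v\|g_v\|_4^2\,\|G\|_{2\to4}^2\sum_v\|\operatorname{diag}(g_v)f\|^2\lesssim\frac{N^\varepsilon\psi}{\omega^3}\|f\|^2 .
$$

The two integrated errors are thus $\prec N^{3\varepsilon}\psi^{1/2}/\omega$.

The unperturbed solution $\Theta^+=T_0^+(1-tT_0^+)^{-1}$ has norm $O(\lambda^{-2})$, because $|1-t\hat T_0^+(q)|\gtrsim1$. For $|q|\le c\lambda^2$ this follows from $\hat T_0^+(q)=m'+O(|q|\lambda^{-4})$. For the other $q$, the kernel $(\operatorname{Im}M_{xy})^2$ is positive definite, so Lemma 1(b) gives $\operatorname{Re}\hat T_0^+(q)\le\hat T_0(q)\le(1-c')\mu/\eta_0$.

Now stop also when $\|T^+-\Theta^+\|$ reaches $\psi^{1/3}/\omega$. Gronwall's inequality, with rate $O(\lambda^{-2})$, bounds this norm by $N^{4\varepsilon}\psi^{1/2}/\omega$. This proves (3.10).

*The $\ell^4$ norm.* Let $P=\|g_x\|_4^4$ and $p_y=|G_{xy}|^2$. By (3.1), (3.2) and (3.10), the drift of $P$ is at most

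$$
6\langle p,Tp\rangle+4P^{3/4}\|G\delta g_x\|_4\lesssim\Big(\lambda^{-2}+\frac{\psi^{1/3}}\omega\Big)P+\frac{\psi^2}{\omega^2}+\frac{P^{3/4}\|\delta\|}{\omega^{5/4}}.
$$

Here the modes $|q|\le\lambda^2$ of $\Theta$ were estimated using $\|p\|_1\lesssim1/\omega$ and $N^{-1}\sum_{|q|\le\lambda^2}(\omega+D_q)^{-1}\lesssim\psi^2$.

The quadratic variation of $P$ grows at a rate at most $16\|G\|_{4/3\to4}^2P^2$. Split $G$ at distance $r_0$, and interpolate the far part between $1\to\infty$ and $2\to2$. This gives $\|G\|_{4/3\to4}^2\lesssim r_0^{2d}+N^{3\varepsilon}\psi/\omega$. For small $\varepsilon$, Gronwall's inequality now yields $P\lesssim\psi^2/\omega$.

*The entries.* The martingale part of each $G_{xy}$ has variation rate at most $\max_x\|g_x\|_4^4$, so it is $\prec\psi$. The vector $(\delta_x)$ has drift $T^+\delta$. Interpolation between $\ell^2$ and $\ell^\infty$ gives

$$
\|T^+\|_{p\to p}\lesssim\omega^{-1}\big(\omega/\lambda^2+\psi^{1/3}\big)^{2/p},
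$$

which has a bounded time integral for fixed $p$. Gronwall's inequality in $\ell^p$ with $p=1/\varepsilon$ gives $\|\delta\|\prec N^\varepsilon\psi$. Since $|(G\delta G)_{xy}|\lesssim\|\delta\|/\omega$, the same bound holds for all entries of $G-M$.

Thus the stopping does not occur. Finally, (3.10) implies (3.9), since $D_q\gtrsim E_c$ for $q\ne0$. ∎

### D. The diffusive range

**Lemma 4.** *For every $\varepsilon>0$, with o.p., at all times with $E_c\le\eta\lesssim\lambda^2$,*

$$
|G_{xy}|\le N^2\exp\big(-N^{-\varepsilon}\lambda\sqrt\eta\,|x-y|\big).
$$

*Proof.* In this range $\psi\lesssim\lambda^{c_0}$. Fix a small $\varepsilon'$ and put $k=N^{\varepsilon''}$ with $\varepsilon''\ll\min(\varepsilon,\varepsilon'^2)$. Divide time into boundedly many steps, during each of which $\eta$ decreases by a factor $k$; the last step may be shorter.

Suppose that $|G_{xy}|\le N^2e^{-\nu|x-y|}$ at the start $s$ of a step. We show that during the step the same holds with $\nu'=\nu/(\sqrt k\log^3N)$. Since the Combes–Thomas bound gives $\nu\asymp\lambda^2$ at $t=0$, this proves the lemma.

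Let $\varphi=\pm\nu'|\cdot-y|$ and $F=e^\varphi Ge^{-\varphi}$. Transposition changes the sign of $\varphi$. The matrix $F$ obeys

$$
dF=-\sum_vFe_ve_v^TF\,db_v+F\delta F\,dt.
$$

Put $\tilde T=F\circ\bar F$, and let $S$ be its largest row or column sum. Stop when Proposition 3 fails or when, for one of these $\varphi$, one of the following bounds fails:

$$
S\le2C_0/\eta,\qquad\|F\|\le N^{\varepsilon'}/\eta_s,\qquad\max_x\|Fe_x\|_4^4\le N^{\varepsilon'}\lambda^{c_0}/\eta_s.\tag{3.11}
$$

At time $s$, only entries with $|x-x'|\le100\log N/\nu$ matter, and for these $|\varphi_x-\varphi_{x'}|\lesssim k^{-1/2}\log^{-2}N$. Hence (3.11) holds initially with constants in place of $N^{\varepsilon'}$. For the operator norm, one writes a smooth truncation of $e^{\varphi_x-\varphi_{x'}}$ as a Fourier integral in $\varphi_x-\varphi_{x'}$.

*The last two bounds.* Take an integer $p\ge1/\varepsilon'$ and apply Itô's formula to $\log\|F\|_{2p}$ and to $\log(\|Fe_x\|_4^4+\lambda^{c_0}/\eta_s)$. The noise coefficients $F_v=Fe_ve_v^TF$ satisfy $\sum F_v^*F_v\le SF^*F$ and $\sum F_vF_v^*\le SFF^*$. Schur's and Young's inequalities give $\|\tilde T\|\le S$ and $\|F\|_{4/3\to4}^2\le S$, and interpolation gives $\|F\|_{2\to4}^2\le\|F\|S^{1/2}$.

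Both logarithms therefore have drift at most $Cp/\eta$ and variation rate $O(1/\eta)$; the terms containing $\delta$ are $o(1/\eta)$. Since $\int dt/\eta\lesssim\log k$, they increase by at most $Cp\log k+\frac14\varepsilon'\log N$, except with probability $N^{-c\varepsilon'^2/\varepsilon''}$. This improves both bounds. The failure probability can be made smaller than any given power of $1/N$ by the choice of $\varepsilon''$.

*The first bound.* Fix $t$ in the step, and let $k'=\eta_s/\eta_t$ and $U=(1-(t-s)T_s)^{-1}$. The row sums of $(t-s)T_s$ are $1-1/k'+o(1/k)$. So $U$ has nonnegative entries and row sums $O(k')$.

We use Davies' method [17]. Conjugating $(t-s)T_s$ by $e^{2\varphi\log N}$ changes its symmetric part by $o(1/k)$ in norm, because the first-order change is antisymmetric. The conjugate of $U$ therefore has norm $O(k')$, and row sums $O(k'\sqrt N)$. Hölder's inequality with exponent $\log N$ shows that $\tilde U=e^{2\varphi}Ue^{-2\varphi}$ has row sums $O(k')$. We choose $C_0$ so that $\|\tilde T_s\tilde U\mathbf 1\|_\infty\le C_0/\eta_t$.

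For $s\le u\le t$ put

$$
f_u=(1-(u-s)\tilde T_s)\tilde U\mathbf 1,\qquad\mathsf e_u=\tilde T_uf_u-\tilde T_s\tilde U\mathbf 1.
$$

Then $\|f_u\|_\infty\lesssim k$, $f_t=\mathbf 1$ and $\mathsf e_s=0$. Since the Itô correction of $\tilde T$ is $\tilde T^2$, we have $d\mathsf e=\tilde T\mathsf e\,du$ up to two errors in each coordinate. One is a drift $O(k\|\delta\|\|F\|S)$. The other is a martingale with variation rate

$$
\le4\sum_v|F_{xv}|^2|(Ff_uF^*)_{vx}|^2\lesssim k^2\|F^Te_x\|_4^2\,\|F\|S^{3/2}.
$$

Gronwall's inequality costs a factor $k^C$. Hence $\|\mathsf e_t\|_\infty\prec k^CN^{C\varepsilon'}\lambda^{c_0/4}/\eta_t=o(1/\eta_t)$, which improves the first bound in (3.11).

The stopping thus does not occur, and $|G_{xy}|e^{\nu'|x-y|}\le\|F\|\le N^2$. ∎

## IV. Matrix elements near the level spacing

### A. A bound on diagonals

By Lemma 1(a), the map $\zeta\mapsto z+tm(\zeta)$ is a contraction of $\mathcal D$ when $t\ge\lambda^2/2$, $|\operatorname{Re}z-E|\le c_1/2$ and $0\le\operatorname{Im}z\le10$. So every such $z$ lies on a characteristic. Let $\zeta_0$ correspond to $z=E$ and $t=\lambda^2$. Then $\operatorname{Im}\zeta_0\sim\pi\rho\lambda^2$.

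For $0\le\gamma\le1$, let $z_t(\gamma)$ and $G(\gamma)$ refer to the characteristic starting at $\zeta_0+i\gamma$. One has

$$
z_t(\gamma')-z_t(\gamma)=i(\gamma'-\gamma)(1+o(1)),\qquad\operatorname{Im}z_t(\gamma)\asymp\gamma+\lambda^2-t .
$$

Fix a base value $\gamma\lesssim\lambda^2$, to which $G,\eta,\psi,\beta$ will refer. Put

$$
R=|H_t-z_t(\gamma)|^{1/2},\qquad n=N\eta .
$$

A *higher resolvent* is any $G(\gamma')$ or $G(\gamma')^*$ with $\gamma'\ge\gamma$. These are denoted $G_1,G_2,\dots$. With o.p.,

$$
\|RG_1R\|\lesssim1,\qquad R^{-2}\lesssim\sum_{\gamma'}\operatorname{Im}G(\gamma'),\qquad(R^{-2})_{xx}\lesssim\log N,\qquad\|R^{-2}\|_2^2\lesssim N/\eta.\tag{4.1}
$$

The sum runs over $\gamma'=\gamma$ and $O(\log N)$ dyadic values above it.

**Lemma 5.** *With o.p., for every matrix $Y$,*

$$
\sum_x|(G_1YG_2)_{xx}|^2\lesssim\frac1N|\operatorname{Tr}G_1YG_2|^2+\frac{\beta^{1/5}}\eta\|R^{-1}YR^{-1}\|_2^2 .\tag{4.2}
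$$

*For every tensor $Y$ of order $j\le3$,*

$$
\sum_x|Y(G_1e_x,\dots,G_je_x)|^2\prec\eta^{-1}\|(R^{-1})^{\otimes j}Y\|^2.\tag{4.3}
$$

*Proof.* The Gram matrix of the vectors $(R^{-1}e_x)^{\otimes j}$ is the $j$-th entrywise power of $R^{-2}$. Its norm is at most $\max_x(R^{-2})_{xx}^{j-1}/\eta$, which gives (4.3).

For (4.2) it suffices, by duality, to bound $R^{-2}\circ R^{-2}$ on mean-zero functions. Schur's test gives $O(1/\eta)$, so assume $\beta\le1$. Split $R^{-2}$ spectrally at distance $\eta/\theta$ from $z_t$. The inner part is at most $\theta^{-1}\operatorname{Im}G$, and $\operatorname{Im}G\circ\operatorname{Im}G=\frac12(T-\operatorname{Re}T^+)$ is controlled by (3.9). The rows of the outer part have squared norm $O(\theta/\eta)$, so terms containing it are $O(\theta^{1/2}/\eta)$ by Schur's test. The total is $O((\theta^{-2}\beta+\theta^{1/2})/\eta)$. Take $\theta=\beta^{2/5}$. ∎

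We will differentiate expectations of expressions multilinear in higher resolvents. By (3.1) their drift has two kinds of terms. A *single* term replaces one $G_i$ by $G_i\delta_iG_i$, where $\|\delta_i\|\prec\psi$. A *pair* term replaces two factors by $G_ie_xe_x^TG_i$ and $G_je_xe_x^TG_j$, and sums over $x$.

### B. The current

**Proposition 6.** *Let $\mathcal B=R^{-1}BR^{-1}$. At a time when $N^{\varepsilon_0}\le n\le\lambda^{-c_0}$,*

$$
\mathbb E\|\mathcal B\|_2^4\prec1,\qquad\mathbb E\|\mathcal B\|_4^4\lesssim n^{-c},
$$

*where $c>0$ is absolute. Moreover $Q(B)\to a^2/2$ in probability.*

*Proof.* By homogeneity in $B$ we may assume $a_N\asymp1$.

*Down to the Thouless energy.* Consider first any resolvent $G$ of the family whose imaginary part satisfies $\eta\ge N^\varepsilon E_c$. We claim that

$$
\|GBG\|\prec N^{-1/2}\eta^{-3/2}.\tag{4.4}
$$

For $\eta\ge\lambda^2$ this follows from $\|B\|\lesssim\lambda N^{-1/2}$. Otherwise, by Lemma 4, $G_{xy}$ is negligible beyond a distance $r\ll L$ with $r\prec(\lambda\sqrt\eta)^{-1}$.

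Let $\chi(u)$ be a smooth truncation of $u$ on the scale $r$, and put $K_{xy}=\chi(x_j-y_j)G_{xy}$. Then $(H_t-z_t)K=J_jG$ up to a negligible error, where $(J_j)_{xy}=(H_0)_{xy}(y_j-x_j)$. The Fourier coefficients of $\chi$ have $\ell^1$ norm $O(r)$, so $\|K\|\lesssim r/\eta$. Since $B$ is a combination of the $J_j$ with coefficients $O(|h|)$, (4.4) follows.

Return to the base resolvent, and put $\Gamma=\max(1,E_c/\eta)$. Let $P_j$ project on the eigenvalues at distance about $\eta_j=2^j\eta$ from $z_t$. Its rank is $O(N\eta_j)$. By (4.4), $\|P_jBP_l\|^2\prec\Gamma\eta_l/N$ for $j\le l$. Summing over $j$ and $l$ gives

$$
\|\mathcal B\|^2\prec\Gamma/n,\qquad\|\mathcal B\|_2^2\prec\Gamma.\tag{4.5}
$$

Let $t_*$ be the time when $\eta=\lambda^{1/4}E_c$. Until then $\|\mathcal B\|^2\prec\lambda^{3/2}$, so (3.7) does not occur, by (4.1). Lemmas 1(c) and 2 show that at time $t_*$, with o.p.,

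$$
Q(B)=(1+o(1))\,a_N^2/2,\qquad\|\mathcal B\|_4^4\le\lambda.\tag{4.6}
$$

*Below the Thouless energy.* Consider the monomials

$$
\operatorname{Tr}G_1BG_2B,\qquad\operatorname{Tr}G_1BG_2B\cdot\operatorname{Tr}G_3BG_4B,\qquad\operatorname{Tr}G_1BG_2BG_3BG_4B .
$$

We claim that a monomial of degree $l$ in $B$ has drift

$$
\prec\beta^{1/5}\eta^{-1}\|\mathcal B\|_2^l.\tag{4.7}
$$

Single terms obey this bound because $\|RG_i\delta_iG_iR\|\prec\psi/\eta$. A pair term has the form $\sum_xC_{xx}C'_{xx}$, where $C$ and $C'$ are alternating products that begin and end with a resolvent. Apply Cauchy–Schwarz and (4.2). If $C$ contains one $B$, then $\operatorname{Tr}C=0$, because $B$ is antisymmetric. If it contains $j\ge2$ factors $B$, then $N^{-1}|\operatorname{Tr}C|^2\lesssim\|\mathcal B\|_2^{2j}/(n\eta)$. This proves (4.7).

By (4.1), $\|\mathcal B\|_2^4$ and $\|\mathcal B\|_4^4$ are bounded by combinations of $O(\log^4N)$ monomials. Integrate (4.7) from the time when $\eta=N^{-\varepsilon}E_c$. By (4.5), the supremum $\mathsf Y$ of $\mathbb E\|\mathcal B\|_2^4$ over later times satisfies $\mathsf Y\prec N^{2\varepsilon}+N^{-c\varepsilon}\mathsf Y$. Since $\varepsilon$ is arbitrary, $\mathbb E\|\mathcal B\|_2^4\prec1$ for $t\ge t_*$.

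Now integrate (4.7) from $t_*$. The expectation of each monomial changes by $O(n^{-c})$. Together with (4.6), this controls $\mathbb E\|\mathcal B\|_4^4$, $\mathbb EQ(B)$ and $\mathbb EQ(B)^2$, and proves the remaining claims. ∎

### C. Fourth moments

Let $\mathcal C$ be the fully symmetric tensor of order four defined by

$$
\mathcal C(Y,Y')=\sum_xY_{xx}Y'_{xx}-\frac1N\big(\operatorname{Tr}Y\operatorname{Tr}Y'+\operatorname{Tr}YY'+\operatorname{Tr}Y^TY'\big).
$$

It is the covariance of $V$ minus that of a GOE matrix with an independent scalar shift of variance $1/N$. Evaluated on four eigenvectors, it measures the deviation from Wick's rule. Let $\mathcal C[Y]$ be its contraction with one matrix, and put

$$
\mathsf c_0=|\mathcal C(G_1,G_2)|,\qquad\mathsf c_1=\|R^{-1}\mathcal C[G_1]R^{-1}\|_2,\qquad\mathsf c_2=\|(R^{-1})^{\otimes4}\mathcal C\|.
$$

**Proposition 7.** *If $N^{\varepsilon_0}\le n\le\lambda^{-c_0}$, then $\mathbb E\,\mathsf c_j^2\prec N^2\lambda^{2c_0}$ for $j=0,1,2$ and all choices of higher resolvents.*

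*Proof.* In this range $\psi\lesssim n^{-1/2}$ and $\beta\lesssim n^{-1/6}$. By Proposition 3 and (4.1),

$$
\Big\|\sum_x(R^{-1}e_x)^{\otimes4}\Big\|\prec\Big(\frac{N\psi^2}\eta\Big)^{1/2}\lesssim\frac1\eta,\qquad\|RG_i\delta_iG_iR\|_2\prec\frac1\eta.\tag{4.8}
$$

Also $\mathcal C[G_1]=\delta_1-N^{-1}\operatorname{Tr}\delta_1-2G_1/N$. It follows that $\mathsf c_j\prec1/\eta$ for all $j$. This is the assertion at the time when $n=\lambda^{-c_0}$. We show that it persists afterwards.

By (4.1), $\mathsf c_j^2$ is bounded by a combination of $O(\log^4N)$ monomials $\mathsf Z_j$, where

$$
\mathsf Z_0=\mathcal C(G_1,G_2)\,\mathcal C(G_3,G_4),\quad\mathsf Z_1=\operatorname{Tr}\mathcal C[G_1]G_3\mathcal C[G_2]G_4,\quad\mathsf Z_2=\langle\mathcal C,(G_1\otimes\dots\otimes G_4)\mathcal C\rangle.
$$

Call a resolvent a *loop* if both its indices are attached to one copy of $\mathcal C$, and a *line* otherwise. The table bounds $\eta$ times each drift term, in the sense of $\prec$. Each $\mathsf c_j$ stands for boundedly many choices of resolvents.

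| Term | $\mathsf Z_0$ | $\mathsf Z_1$ | $\mathsf Z_2$ | Reason |
|---|---|---|---|---|
| one line | | $\psi\mathsf c_1^2$ | $\psi\mathsf c_2^2$ | Proposition 3 |
| one loop | $\mathsf c_0\mathsf c_1$ | $\mathsf c_1\mathsf c_2$ | | (4.8) |
| two loops on one copy | $\mathsf c_0\mathsf c_2$ | | | (4.8) |
| loops on different copies | $\mathsf c_1^2$ | $\mathsf c_2^2$ | | (4.3), $j=2$ |
| a loop and a line | | $\mathsf c_1\mathsf c_2$ | | (4.3), $j=1,3$ |
| two lines | | $n^{-c}(\mathsf c_0^2+\mathsf c_1^2)$ | $n^{-c}(\mathsf c_1^2+\mathsf c_2^2)$ | (4.2) |

Only the last row needs comment. We apply (4.2) with the remaining indices fixed. Its trace term contains the contraction of $\mathcal C$ with a product $G_iG_j$. Put $\theta=n^{-1/4}$.

If $|z_i-z_j|\ge\theta\eta$, write $G_iG_j=(G_i-G_j)/(z_i-z_j)$. Otherwise, first move $z_j$ along the family by a distance of order $\theta\eta$. This produces a remainder $Y$ with $\|RYR\|_2\lesssim\theta(N/\eta)^{1/2}$. For $\mathsf Z_l$ the trace term is therefore at most $C\eta^{-1}(\mathsf c_{l-1}^2/(\theta^2n)+\theta^2\mathsf c_l^2)$, as required.

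Let $\mathsf Y_j$ be the supremum of $\mathbb E\,\mathsf c_j^2/(N^2\lambda^{2c_0})$ over times and resolvents. Integrating the table, and absorbing mixed products by Young's inequality, gives

$$
\mathsf Y_0\prec1+\mathsf Y_1+\mathsf Y_2,\qquad\mathsf Y_1\prec1+\mathsf Y_2+N^{-c\varepsilon_0}\mathsf Y_0,\qquad\mathsf Y_2\prec1+N^{-c\varepsilon_0}\mathsf Y_1 .
$$

Substituting each inequality into the next shows that all $\mathsf Y_j\prec1$. ∎

## V. Eigenvalues in a limited volume

Choose scales

$$
n_1\ll n_2\ll n_3\ll n_4\ll\lambda^{-c_0},
$$

each a sufficiently small positive power of the next. Take $\varepsilon_0$ with $N^{2\varepsilon_0}\le n_1$. Put $\tau=n_4/N$, $\gamma^\sharp=n_1\tau$ and $H=H_{\lambda^2-\tau}$.

We use the following perturbation bound. Let $H$ be any Hermitian matrix, $R=|H-z_1|^{1/2}$, and $X=H+Y$ with $\|R^{-1}YR^{-1}\|\le\frac12$. Then

$$
\big\|R\big[(X-z)^{-1}-(H-z_1)^{-1}\big]R\big\|_2\lesssim\|R^{-1}YR^{-1}\|_2+\|R^{-2}\|_2|z-z_1|\big(1+|z-z_1|\,\|(X-z)^{-1}\|\big).\tag{5.1}
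$$

For $z=z_1$ this follows from the Neumann series. The general case follows by applying the resolvent identity twice, so that $(X-z_1)^{-1}$ appears on both sides.

### A. Replacement of a part of the disorder

The Anderson Hamiltonian has the law of $H+\sqrt\tau\,V'$, with $V'$ an independent copy of $V$. We compare it with

$$
\tilde H=H+\sqrt\tau\,W+\xi,\qquad\xi\sim\mathcal N(0,\tau/N),\tag{5.2}
$$

where $W$ and the scalar $\xi$ are independent of each other and of $H$.

Two kinds of observables of a symmetric matrix $H'$ will be used.

(i) Sums of $O(\log^4N)$ traces of bounded length. In each trace, resolvents $(H'-z_{\lambda^2}(\gamma))^{-1}$ or their adjoints alternate with factors $B$ or $\Delta$. Here $\gamma\ge n_1\Delta$, and either $\gamma\le\gamma^\sharp$ or $\gamma$ is dyadic.

(ii) The integral $\Phi=\oint\Delta^2\|(H'+B+B'-E-\Delta w)^{-1}\|_2^2\,|dw|$ over the boundaries of finitely many fixed rectangles.

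**Lemma 8.** *Let $\mathsf F$ be one of the following.*

- *A bounded function of an observable (i), with two derivatives bounded by a fixed power of $n_4$.*
- *The product of a smooth cutoff $\chi(\Phi/n_4^3)$ and the indicator that $(H'+B+B'-E)/\Delta$ has prescribed numbers of eigenvalues in the rectangles.*

*Then $\mathbb E\mathsf F(H+\sqrt\tau V')-\mathbb E\mathsf F(\tilde H)\to0$.*

*Proof.* The second function is smooth, because $\Phi$ diverges when an eigenvalue approaches a contour. Derivatives act only on the cutoff. The least singular value is Lipschitz in $w$, so on the support of the cutoff the resolvent on the contours has norm $O(n_4^3/\Delta)$.

Let $R$ refer to the base value $\gamma^\sharp$ at time $\lambda^2-\tau$. By Propositions 3, 6 and 7, with probability $1-o(1)$ the matrix $H$ satisfies (4.1) and

$$
\|\mathcal B\|=o(1),\qquad\|\mathcal B\|_2\le n_1,\qquad\mathsf c_j\le n_1N\lambda^{c_0}
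$$

for all the higher resolvents needed. Condition on such an $H$, and interpolate by

$$
H(s)=H+\sqrt{1-s}\,\sqrt\tau V'+\sqrt s\,(\sqrt\tau W+\xi).
$$

By (2.5) and (4.1), $R^{-1}(H(s)-H)R^{-1}$ has operator norm $\prec n_1^{-1/2}$ and Hilbert–Schmidt norm $\prec n_4^{1/2}$.

Apply (5.1) with $z_1=z_{\lambda^2-\tau}(\max(\gamma,\gamma^\sharp))$, taking $\gamma=0$ for the contours. Every resolvent in $\mathsf F$ then has the form $G_1+R^{-1}YR^{-1}$, with $G_1$ a higher resolvent of $H$ and $\|Y\|_2\le n_4^C$. A product of two or more of them, separated by $B$ or $\Delta$, has the same form without $G_1$.

Gaussian integration by parts gives

$$
\frac d{ds}\mathbb E\mathsf F(H(s))=-\frac\tau2\,\mathbb E\langle\mathcal C,\nabla^2\mathsf F\rangle.
$$

The Hessian in a direction $Z$ consists of terms $\operatorname{Tr}\mathcal GZ\operatorname{Tr}\mathcal G'Z$ and $\operatorname{Tr}\mathcal GZ\mathcal G'Z$, where $\mathcal G,\mathcal G'$ are such products. Since $\mathcal C$ is fully symmetric, both contract to $\mathcal C(\mathcal G,\mathcal G')$. The derivative is thus $O(\tau n_4^C\max_j\mathsf c_j)=O(n_4^C\lambda^{c_0})$, which tends to zero. ∎

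We now work with $\tilde H$. Let $U$ be its matrix of eigenvectors, and write

$$
U^T(\tilde H-E)U/\Delta=\mathsf X=\operatorname{diag}(x_j),\qquad\mathsf B=U^TBU/\Delta,\qquad s(w)=\sum_j\frac1{x_j-w}.
$$

Put $\mathcal B_n=|\mathsf X-in|^{-1/2}\mathsf B|\mathsf X-in|^{-1/2}$ and $s_*=m_*/\rho$, so that $\operatorname{Im}s_*=\pi$.

Lemma 8 and (4.1) transfer Propositions 3 and 6 to $\tilde H$. For any sequence $n\in[n_1,n_4]$, with probability $1-o(1)$,

$$
s(in)=s_*+o(1),\quad\sum_j\frac1{|x_j-in|}\le\log^2N,\quad\|\mathcal B_n\|_2^2\le n_1^{1/2},\quad\|\mathcal B_n\|_4\le n^{-c},\tag{5.3}
$$

$$
\sum_{j,l}\pi_j\pi_l\,\mathsf B_{jl}^2=\frac{a^2}2+o(1),\qquad\pi_j=\operatorname{Im}\frac1{x_j-in_1}.\tag{5.4}
$$

By Vitali's theorem, $n^{-1}\sum_j\delta_{x_j/n}$ converges vaguely to Lebesgue measure for $n=n_2,n_3$. The windows

$$
\mathcal I=\{j:|x_j|\le n_2\},\qquad\mathcal J=\{j:|x_j|\le n_3\}
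$$

thus contain about $2n_2$ and $2n_3$ levels.

Finally, $\xi/\Delta$ has standard deviation of order $\sqrt{n_4}$. Let $u$ be uniform on $[-n_1,n_1]$ and independent of everything else. Then $\tilde H$ and $\tilde H-\Delta u$ have the same law, up to $o(1)$ in total variation.

### B. The real levels

We use Theorem 2.2 of Landon, Sosoe and Yau [18], in the following special case. Let $H$ be deterministic and polynomially bounded. Suppose that $N^{-1}\operatorname{Im}\operatorname{Tr}(H-z)^{-1}\asymp1$ for $|\operatorname{Re}z-E|\le N^{-1/4}$ and $n_1/N\le\operatorname{Im}z\le10$. Then, at energies within $\frac12N^{-1/4}$ of $E$, the correlation functions of $H+\sqrt\tau W$, rescaled by the free convolution density, converge to those of the GOE bulk.

Proposition 3 verifies the hypothesis. It also shows that, for $z$ tending to $E$, the map $m\mapsto N^{-1}\operatorname{Tr}(H-z-\tau m)^{-1}$ preserves every small disc around $m_*$. Its fixed point is the Stieltjes transform of the free convolution, whose density therefore tends to $\rho$. Hence $(x_j)$ and $(x_j-u)$ converge to $\mathrm{Sine}_1$.

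We also need to control the distant levels:

$$
\sum_{j\in\mathcal I}\frac1{x_j-u-i\Lambda}\to i\pi\quad\text{in probability, as }N\to\infty\text{ and then }\Lambda\to\infty.\tag{5.5}
$$

The following argument adapts an idea of Aizenman and Warzel [19]. The function $\mathbb E(\bar s_*-s(w))^{-1}$ is bounded and analytic in the upper half-plane. Because of the shift $\xi$, its derivative is $O(n_4^{-1/2})$. Comparing $w=i\Lambda$ with $w=in_1$ gives

$$
\mathbb E\,\frac{\operatorname{Im}s(i\Lambda)+\pi}{|s(i\Lambda)-\bar s_*|^2}\to\frac1{2\pi}.
$$

Convergence to $\mathrm{Sine}_1$ implies $\operatorname{Im}s(i\Lambda)\ge\pi-o(1)$ in probability, in the iterated limit. On the half-plane $\operatorname{Im}s\ge\pi$, the fraction has a strict maximum $1/(2\pi)$ at $s_*$ and vanishes at infinity. Hence $s(i\Lambda)\to s_*$, and likewise $s(u+i\Lambda)\to s_*$.

The terms with $j\notin\mathcal I$ sum to

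$$
s(in_2)-\frac1{n_2}\sum_j\phi(x_j/n_2)+o(1),\qquad\phi(x)=\frac1{x-i}-\frac{\mathbf 1_{|x|>1}}x .
$$

Here $(1+x^2)\phi$ is bounded, $\int\phi=i\pi$, and $\operatorname{Im}s(in_2)\to\pi$. So this sum tends to $s_*-i\pi$, which proves (5.5).

### C. Rotation of the eigenvectors

**Lemma 9.** *Rotating the eigenvectors with indices in $\mathcal J$ by an independent Haar matrix in $SO(|\mathcal J|)$ changes the law of $(\mathsf X,U)$ by $o(1)$ in total variation.*

*Proof.* Condition on $H$, on $\xi$, and on the ordered eigenvalues $E_j$ of $H+\sqrt\tau W$. The density $p$ of $U=(u_j)$ with respect to Haar measure is proportional to

$$
\exp\Big(\frac N{2\tau}\sum_jE_j\,u_j^THu_j\Big).
$$

Let $d_j$ be the conditional mean of $u_j^THu_j$; it does not depend on $\xi$. Let $\partial_{jl}$ generate rotations in the plane of $u_j,u_l$. Integration by parts gives

$$
\mathbb E(\partial_{jl}\log p)^2=-\mathbb E\,\partial_{jl}^2\log p=\frac N\tau(E_j-E_l)(d_j-d_l).\tag{5.6}
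$$

In particular, $d_j$ is nondecreasing in $j$.

Suppose $|E_j-E|\le2\tau$, and let $R$ be as in Lemma 8. The eigenvalue equation and $\|R^{-1}\sqrt\tau WR^{-1}\|\le\frac12$ give $\|Ru_j\|^2\lesssim\gamma^\sharp$. Hence $|d_j-E|\lesssim\gamma^\sharp$ with o.p. The increments $d_{j+1}-d_j$ over these indices therefore sum to $O(\gamma^\sharp)$.

Now average over $\xi$. With o.p. $|\xi|\le\tau$, and a given index belongs to $\mathcal J$ with probability $O(n_3/\sqrt{n_4})$. So the oscillation of $d_j$ over $\mathcal J$ has mean $O(\gamma^\sharp n_3/\sqrt{n_4})$. On the event $|\mathcal J|\le3n_3$, the sum of (5.6) over $j,l\in\mathcal J$ thus has mean

$$
O\big(n_3^4n_1/\sqrt{n_4}\big)=o(1).
$$

Apply the Poincaré inequality on $SO(|\mathcal J|)$ to $\sqrt p$. It shows that $\sqrt p$ is within $o(1)$ in $L^2$ of a rotation-invariant function. The same then holds for $p$ in $L^1$. ∎

We may therefore assume that this rotation has been performed. Put $\alpha_N=\|\mathsf B_{\mathcal J}\|_2/|\mathcal J|$, where the subscript denotes a diagonal block. By (5.3), $\alpha_N^2\lesssim n_1^{1/2}$ and $\|\mathsf B_{\mathcal J}\|_4\lesssim n_3^{1-c}$.

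The columns of the Haar matrix with indices in $\mathcal I$ can be written as $Y(Y^TY)^{-1/2}$, where $Y$ is a standard Gaussian $|\mathcal J|\times|\mathcal I|$ matrix. One has $\|Y^TY/|\mathcal J|-1\|\prec n_2n_3^{-1/2}$. Bring the unrotated antisymmetric block to canonical form, with singular values $\sigma_r$. In that basis

$$
\frac{Y^T\mathsf B_{\mathcal J}Y}{|\mathcal J|}=C-C^T,\qquad C=\frac1{|\mathcal J|}\sum_r\sigma_r\,y_ry_r'^T,
$$

where $y_r,y_r'$ are independent standard Gaussian vectors.

Given the $y_r$, the columns of $C$ are independent Gaussians with covariance $\mathsf S=|\mathcal J|^{-2}\sum_r\sigma_r^2y_ry_r^T$. So $C=\mathsf S^{1/2}Z$, with $Z$ a standard Gaussian matrix. The matrix $\mathsf S$ has mean $\alpha_N^2/2$, and $\mathbb E\|\mathsf S-\alpha_N^2/2\|_2^2\lesssim n_2^2n_3^{-4c}$. With $A=(Z-Z^T)/\sqrt2$ we obtain, with probability $1-o(1)$,

$$
\|\mathsf B_{\mathcal I}-\alpha_NA\|\le1/n_2 .\tag{5.7}
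$$

The Gaussian entries of $A$ are independent of $(\mathsf X,\alpha_N)$.

Next we identify $\alpha_N$. In (5.4), the terms with an index outside $\mathcal I$ contribute $O(n_1n_2^{-1}\|\mathcal B_{n_1}\|_2^2)=o(1)$. Since $\sum_{\mathcal I}\pi_j\to\pi$ and $\max\pi_j\to0$, the other terms sum to $(\pi^2+o(1))\alpha_N^2+o(1)$. Hence

$$
\alpha_N\to\frac a{\sqrt2\,\pi}=\alpha\quad\text{in probability.}\tag{5.8}
$$

### D. Proof of Theorem 1

The next lemma is proved in Appendix B.

**Lemma 10.** *Let finite random configurations $(x_j)$ converge to $\mathrm{Sine}_1$. Suppose that $\sum_j(x_j-i\Lambda)^{-1}\to i\pi$ in probability, as $N\to\infty$ and then $\Lambda\to\infty$. Let $\alpha_N\to\alpha$ in probability, and let the Gaussian entries of $A$ be independent of $((x_j),\alpha_N)$.*

*Then the eigenvalues of $\operatorname{diag}(x_j)+\alpha_NA$ converge in distribution to $\mathcal P_a$. The supremum of the norm of its resolvent is tight on every compact set that almost surely contains no point of $\mathcal P_a$.*

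Let $\mathsf B'=U^T(B+B')U/\Delta$. It differs from $\mathsf B$ by $O(\lambda^2)$ in norm, so it obeys the bounds in (5.3) up to constants. For $|w|\le2n_1$, a Neumann series shows that the block of $\mathsf X+\mathsf B'-w$ outside $\mathcal I$ is invertible. Its inverse stays bounded after multiplication by $|\mathsf X-in_2|^{1/2}$ on both sides.

The eigenvalues in this disc are therefore the zeros of the determinant of the Schur complement $\mathsf X_{\mathcal I}+\mathsf B'_{\mathcal I}-w-\Sigma(w)$. By (5.3), the self-energy $\Sigma$ satisfies

$$
\|\Sigma(0)\|_1\lesssim n_2n_1^{1/2},\qquad\|\Sigma(0)\|_2\lesssim n_2^{1-2c},\qquad\|\Sigma(w)-\Sigma(0)\|\lesssim n_1n_2^{-2c}.
$$

The matrix $\Sigma(0)$ is real, and its law is invariant under conjugation by $SO(|\mathcal I|)$. Put $\sigma_0=\operatorname{Tr}\Sigma(0)/|\mathcal I|$, so that $\sigma_0$ is real and $O(n_1^{1/2})$. By concentration of quadratic forms on the sphere, the entries of $\Sigma(0)-\sigma_0$ are $\prec\|\Sigma(0)\|_2/n_2$. With (5.7), the Schur complement becomes

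$$
\mathsf X_{\mathcal I}+\alpha_NA-\sigma_0-w+\mathcal E(w),\qquad\max_{j,l}|\mathcal E_{jl}(w)|\le n_2^{-c}.\tag{5.9}
$$

Fix rectangles whose boundaries almost surely avoid $\mathcal P_a$. We may count the eigenvalues in these rectangles translated by $u$. Given all other variables, $u'=u+\sigma_0$ is within $O(n_1^{-1/2})$ of $u$ in total variation. By (5.5) and (5.8), Lemma 10 therefore applies to

$$
\mathsf M=\mathsf X_{\mathcal I}-u'+\alpha_NA .
$$

Its eigenvalue counts converge to those of $\mathcal P_a$, and $\|(\mathsf M-w)^{-1}\|\le n_1$ on the contours with probability $1-o(1)$.

Apply (5.1) to $\mathsf M$, with $z_1=in_1$ and perturbation $\alpha_NA$. The hypothesis holds by (2.5) and (5.3). Using Cauchy–Schwarz and the second bound in (5.3), we obtain

$$
\sum_{j,l}\big|(\mathsf M-w)^{-1}_{jl}\big|\le n_1^C
$$

on the contours. Since $n_1^Cn_2^{-c}\to0$, the Neumann series in $\mathcal E$ converges there. So $\mathcal E$ can be switched on continuously without any zero crossing a contour.

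Block inversion now bounds the full resolvent on the contours by $n_1^C/\Delta$. By the resolvent identity at height $\gamma^\sharp$, this gives $\Phi=o(n_4^3)$. Thus, for $\tilde H$, the cutoff in Lemma 8 equals one with probability $1-o(1)$, and the counts converge to those of $\mathcal P_a$.

By Lemma 8, for each vector of counts, the lower limit of its probability for $H^h$ is at least its probability for $\mathcal P_a$. The latter probabilities sum to one, so the counts for $H^h$ converge in distribution. This proves the first assertion of Theorem 1.

The locally uniform bounds on the correlation functions of Ref. [5] exclude two possibilities for the Gaussian ensemble: a pair of real eigenvalues merging in the limit, and a non-real pair approaching the axis. So the real points of $\mathcal P_a$ are simple. The spectrum of $H^h$ is symmetric under complex conjugation, so a simple real point can only be approximated by a real eigenvalue. This proves the second assertion. ∎

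### E. Proof of Theorem 2

For any $\Lambda>0$, a normalized sum over eigenvalues can be written as

$$
\frac1N\sum_k(\cdots)=\frac1\Lambda\int dE\sum_{k:\ \operatorname{Re}\epsilon_k\in[E,E+\Lambda/N]}(\cdots).\tag{5.10}
$$

Almost every energy in the band is regular. For nonnegative $f$ of compact support, Theorem 1, (2.4) and Fatou's lemma give the first assertion as a lower bound. Both sides are integrals against probability measures, so weak convergence follows.

The same argument bounds from below the mean fractions of real and of non-real eigenvalues. The two bounds add up to one, so both means converge.

Write $\mathsf p(E)=\rho(E)\int_0^1e^{-a(E)^2t^2}dt$, and let $\mathcal N_E$ be the number of real eigenvalues in $[E,E+\Lambda/N]$. By (5.10),

$$
\mathbb E\Big(\int\mathsf p-\frac1N\#\{k:\epsilon_k\in\mathbb R\}\Big)_+\le\int\mathbb E\big(\mathsf p(E)-\mathcal N_E/\Lambda\big)_+\,dE .
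$$

Let $N\to\infty$ and then $\Lambda\to\infty$. The right side tends to zero by Theorem 1, dominated convergence, and the decay of the connected two-point function of the real points. Together with convergence of the mean, this gives convergence in $L^1$. ∎

## VI. Discussion

Theorems 1 and 2 confirm, for weak Gaussian disorder and finite $a$, the two conclusions of Ref. [3] for time-reversal invariant systems. A directed sample of limited volume is equivalent to an ensemble of weakly asymmetric real matrices, and a finite fraction of its eigenvalues stays real. The equivalence holds for the whole point process, with the parameter $a$ given by the $\sigma$-model. Efetov's condition $|h|L\ll1$ holds automatically in our scaling.

Two dimensions correspond to flux lines in a bulk superconductor. Efetov suggested that the mixture of real and complex eigenvalues seen numerically by Hatano and Nelson arises because the sample is smaller than the localization length. Theorem 1 shows that this mechanism operates at all polynomial sizes. The dimension enters Lemma 2 through the sum $N^{-1}\sum_q\lambda^2/|q|^2$. For $d=2$ this is at most of order $\lambda^2\log L$, the size of the weak localization correction.

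The microscopic origin of the law is expressed by (5.7) and (5.8). Between neighbouring eigenstates, $B$ is a Gaussian antisymmetric matrix whose entries have variance $|h|^2D\Delta/\pi$. This is the Kubo formula on the scale of the level spacing.

Several questions are not settled here. We have not treated non-Gaussian potentials, the excluded energies, fixed $\lambda$, or growing $a$. Nor have we treated a real magnetic field, which leads to the unitary ensemble of Ref. [3], or wires whose length is comparable to the localization length.

## VII. Appendix

### A. The free resolvent: proof of Lemma 1

Near a regular energy, the level sets of $\mathsf E$ are compact analytic hypersurfaces. They contain no open piece of a hyperplane. Otherwise $\mathsf E$ would be constant on the whole hyperplane. This is impossible for a coordinate hyperplane, and on any other hyperplane $\mathsf E$ has mean zero.

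The level sets are therefore of finite type. By Ref. [20, Ch. VIII, §3.2], the Fourier transform of a smooth measure on such a surface decays like a negative power. The spectral density of the entry $M^\infty_{0x}$ on $\mathbb Z^d$ is thus $O((1+|x|)^{-c})$, uniformly near $E$. Its energy derivative is $O(1+|x|)$. Taking the Stieltjes transform loses a logarithm, and the part of the symbol away from the level set is smooth. Hence $|M^\infty_{0x}|\lesssim(1+|x|)^{-c}$, with a smaller $c$. For fixed $x$, $M^\infty_{0x}$ is Lipschitz in $\zeta$ up to the real axis.

The torus resolvent is the periodization of $M^\infty$. Since $L\operatorname{Im}\zeta\gtrsim1$, the Combes–Thomas bound makes images beyond the distance $L\log^2N$ negligible. So $M_{0x}=M^\infty_{0x}+O(\lambda^c)$, and Cauchy's estimate gives $\partial_\zeta M_{0x}=O(\lambda^{c-2})$ for fixed $x$. This proves (a).

For (c), use $2(\operatorname{Im}M)^2=\operatorname{Im}M/\operatorname{Im}\zeta-\operatorname{Re}\partial_\zeta M$. Since $BB^T$ has finite range, the trace equals

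$$
(1+o(1))\frac{N|h|^2\pi\rho v^2}{2\operatorname{Im}\zeta}=(1+o(1))\frac{a_N^2}2 .
$$

For (b), let $\nu$ be the probability measure on momenta proportional to $|M(k)|^2$. It has cubic symmetry and approaches the normalized measure on the level set. Put

$$
f_q(k)=\mathsf E(k+q)-\mathsf E(k)=2\sum_j\big[(1-\cos q_j)\cos k_j+\sin q_j\sin k_j\big].
$$

We have $\int\sin^2k_1\,d\nu\gtrsim1$. We also have $|\int\cos k_1\,d\nu|\gtrsim1$, because $E\ne0$. Hence $\int f_q^2\,d\nu\gtrsim|q|^2$. Since $|f_q|\lesssim|q|$, it follows that $|f_q|\gtrsim|q|$ on a set whose $\nu$-measure is bounded below.

By (a), the set $\{|\mathsf E(k)-\zeta|>\Lambda\lambda^2\}$ has measure $O(1/\Lambda)$. Now (b) follows from $N^{-1}\sum_k|M(k)|^2\asymp\lambda^{-2}$ and

$$
|M(k+q)-M(k)|\ge|M(k)|\,\frac{|f_q|}{|f_q|+|\mathsf E(k)-\zeta|}.\qquad∎
$$

### B. The Gaussian determinant: proof of Lemma 10

Label the points increasingly, with $x_1$ the first nonnegative one. Put $g_j=(x_j-i)^{-1}$, and $g_j=0$ for missing indices. We have

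$$
\sum_{|x_j|>\Lambda}|g_j|^2\le\frac2\Lambda\operatorname{Im}\sum_j\frac1{x_j-i\Lambda}.
$$

So the pair $(g,\sum_jg_j)$ converges in distribution in $\ell^2\times\mathbb C$. The limit is determined by $\mathrm{Sine}_1$, since the limiting sum is $i\pi+\lim_\Lambda\sum_j[g_j-(x_j-i\Lambda)^{-1}]$. By Skorokhod's representation we may treat these data and $\alpha_N$ as deterministic convergent sequences. We use one infinite matrix $A$ for all $N$.

The eigenvalues are the zeros of

$$
\Xi(w)=\det\big(1+(\alpha_NA-w+i)\operatorname{diag}g\big).
$$

For two sets of data $(g,\alpha)$ and $(g',\alpha')$ one has

$$
\mathbb E\,\Xi(w)\overline{\Xi'(w)}=\mathbb E\prod_j\Big[(1+u_1g_j)(1+u_2\bar g_j')+\alpha\alpha'(|q_3|^2-|q_4|^2)g_j\bar g'_j\Big].\tag{7.1}
$$

Here $u_1=\alpha q_1-w+i$ and $u_2=\alpha'q_2-\bar w-i$. The variables $q_1,q_2$ are real and $q_3,q_4$ are complex, and all four are independent standard Gaussians.

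To obtain (7.1), write the two determinants as integrals over anticommuting vectors $\chi$ and $\vartheta$. Averaging over $A$ produces the exponential of

$$
\tfrac12\alpha^2(\bar\chi\chi)^2+\tfrac12\alpha'^2(\bar\vartheta\vartheta)^2-\alpha\alpha'\big[(\bar\chi\bar\vartheta)(\chi\vartheta)+(\bar\chi\vartheta)(\chi\bar\vartheta)\big].
$$

The $q$'s decouple these four terms, and the integral then factorizes over $j$.

Each factor in (7.1) is a $2\times2$ determinant $\det(1+Y_j)$, with

$$
\operatorname{Tr}Y_j=u_1g_j+u_2\bar g_j',\qquad\|Y_j\|_2^2\lesssim(1+|q|^2)(|g_j|^2+|g'_j|^2).
$$

We use $|\det(1+Y)|\le\exp(\operatorname{Re}\operatorname{Tr}Y+\frac12\|Y\|_2^2)$ on a tail of small $\ell^2$ mass, and a polynomial bound on the other factors. This gives an integrable majorant, locally uniformly in $w$. Hence (7.1) converges when both sets of data run independently through the sequence.

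The functions $\Xi$ are therefore Cauchy in mean square. Being entire, they converge locally uniformly in probability. The limit depends only on the limiting data.

The limit is almost surely not identically zero. Up to a deterministic factor with a nonzero limit, $\Xi(i\Lambda)$ equals $\det(1+\alpha_NA\operatorname{diag}(x_j-i\Lambda)^{-1})$. As $\Lambda\to\infty$ along a subsequence, the diagonal matrix here has trace tending to $i\pi$ and Hilbert–Schmidt norm tending to zero. By (7.1), the determinant tends in mean square to $e^{-\pi^2\alpha^2/2}\ne0$. Hurwitz's theorem now gives convergence of the eigenvalues.

The GOE itself satisfies the hypotheses of the lemma. Indeed, by Ref. [21], its normalized Stieltjes transform differs in the bulk from that of the semicircle law by $O(1/(N\eta))$ in $L^2$. The limit is therefore $\mathcal P_a$.

Finally, add to $\alpha_NA$ an independent matrix $Z$ of standard complex Gaussians. In (7.1), with equal data, this replaces $\alpha^2|q_3|^2$ by $(\alpha^2+1)|q_3|^2$, so the expectation stays bounded. For every matrix $Y$ one has $\mathbb E|\det(Y+Z)|^2\ge\|\operatorname{adj}Y\|_2^2$. Thus $|\Xi(w)|$ times the Hilbert–Schmidt norm of the resolvent is bounded in mean square, locally uniformly in $w$. By subharmonicity, its supremum on a compact set is tight. On a compact set without limiting zeros, $\sup1/|\Xi|$ is tight as well. This proves the last assertion. ∎

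## References

[1] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[2] I. Ya. Goldsheid and B. A. Khoruzhenko, Phys. Rev. Lett. **80**, 2897 (1998).

[3] K. B. Efetov, *Quantum disordered systems with a direction*, Phys. Rev. B **56**, 9630 (1997).

[4] Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Lett. A **226**, 46 (1997).

[5] P. J. Forrester and T. Nagao, *Skew orthogonal polynomials and the partly symmetric real Ginibre ensemble*, arXiv:0806.0055.

[6] S.-S. Byun, N.-G. Kang, J. O. Lee and J. Lee, *Real eigenvalues of elliptic random matrices*, arXiv:2105.11110.

[7] G. Akemann, M. Cikovic and M. Venker, arXiv:1610.06517.

[8] M. Osman, *Universality for weakly non-Hermitian matrices: bulk limit*, arXiv:2310.15001.

[9] L. Erdős, M. Salmhofer and H.-T. Yau, arXiv:math-ph/0502025.

[10] A. Black, R. Drogin and F. Hernández, *Self-consistent equations and quantum diffusion for the Anderson model*, arXiv:2506.06468.

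[11] F. Yang and J. Yin, *Delocalization and bulk universality for finite-volume Anderson models at weak disorder*, arXiv:2612.36895.

[12] P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. **24** (2019).

[13] H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, arXiv:2501.01718.

[14] L. Erdős and V. Riabov, *The zigzag strategy for random band matrices*, arXiv:2506.06441.

[15] C. Xu, F. Yang, H.-T. Yau and J. Yin, *Bulk universality and quantum unique ergodicity for random band matrices in high dimensions*, Ann. Probab. **52** (2024).

[16] J. A. Tropp, *Freedman's inequality for matrix martingales*, Electron. Commun. Probab. **16**, 262 (2011).

[17] E. B. Davies, *Explicit constants for Gaussian upper bounds on heat kernels*, Amer. J. Math. **109**, 319 (1987).

[18] B. Landon, P. Sosoe and H.-T. Yau, *Fixed energy universality of Dyson Brownian motion*, arXiv:1609.09011.

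[19] M. Aizenman and S. Warzel, *On the ubiquity of the Cauchy distribution in spectral problems*, Probab. Theory Relat. Fields **163**, 61 (2015).

[20] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993).

[21] P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Commun. Math. Phys. **390**, 1017 (2022).
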